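# Transductive Robust Learning of Halfspaces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montasser, Hanneke, and Srebro showed that a transductive learner can withstand adversarial perturbations of both its training set and its test set. Their learner solves a nonconvex problem that is NP-hard even for linear classifiers. We ask whether this hardness can be avoided, and show that for halfspaces it can. Under their realizability assumption, a single semidefinite program labels the test set with error $\tilde O(d^3/n)$ for $\ell_1$, $\ell_2$ and $\ell_\infty$ perturbations in $\mathbb R^d$. The method extends to every norm whose unit ball admits efficient linear optimization, to interval-valued data, and to adversarially deleted features. Transduction is essential: for $\ell_\infty$ perturbations, every inductive learner needs $2^{\Omega(d)}$ examples on the same problem.

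## 1 Introduction

This paper concerns linear classification when an adversary can modify every example, in training as well as at test time. A training sample $(\boldsymbol x,\boldsymbol y)\sim\mathcal D^n$ and a test sample $(\tilde{\boldsymbol x},\tilde{\boldsymbol y})\sim\mathcal D^n$ are drawn independently. An adversary who knows both samples and the learner $\mathbb A$ replaces each instance $x$ by a point of a perturbation set $\mathcal U(x)$. The learner sees the perturbed instances and the training labels, and aims to keep the following quantity small:

$$\sup_{\boldsymbol z\in\mathcal U(\boldsymbol x),\ \tilde{\boldsymbol z}\in\mathcal U(\tilde{\boldsymbol x})}\ \frac1n\sum_{j=1}^n \mathbb 1\{\mathbb A(\boldsymbol z,\boldsymbol y,\tilde{\boldsymbol z})_j\ne\tilde y_j\}. \tag{1}$$

Montasser, Hanneke, and Srebro (2022) bounded (1) by $O(\mathrm{vc}(\mathcal H)\log n/n)$ with high probability. They assume $\mathsf{OPT}_{\mathcal U^{-1}(\mathcal U)}=0$, which for balls of radius $\gamma$ means that the class $\mathcal H$ has zero optimal robust risk at radius $2\gamma$. Their learner searches for a hypothesis that gives the label $y_i$ to all of $\mathcal U^{-1}(z_i)$ and is constant on each $\mathcal U^{-1}(\tilde z_j)$. With clean training data, inductive learners have since reached this rate (Montasser, 2026; Hanneke and Shaeiri, 2026). Those results do not cover perturbed training data.

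*Can the guarantee for perturbed training data be obtained in polynomial time, even for halfspaces?*

Two natural approaches fail. The first is to carry out the search. For Euclidean balls and halfspaces through the origin, the constraints on the test points form the furthest hyperplane problem, which is NP-hard (Karnin et al., 2012). The second is to drop these constraints and fit the perturbed training set robustly, which is a convex problem. This works when the data have margin $3\gamma$. We will see that below $3\gamma$, any method that ignores the test batch can require exponentially many examples.

**Main Contributions.** We answer the question affirmatively at margin $2\gamma$.

1. For $\ell_1$, $\ell_2$ and $\ell_\infty$ perturbations, every feasible point of an explicit semidefinite program gives error $O(d^3\log(dn)/n)$ (Theorem 1). This bound depends neither on the scale of the data nor on any slack in the margin.
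2. For an arbitrary norm with an optimization oracle, a polynomial-time algorithm has error $O(d^3\log\Lambda/n)$, where $\log\Lambda$ measures numerical precision (Theorem 2). At a further polynomial cost, it can label each test point on arrival (Theorem 3).
3. For $\ell_\infty$ perturbations and margin $(3-\eta)\gamma$, inductive learners need $2^{\Omega(\eta^2d)}$ examples, whatever their running time (Theorem 4).

Our learner does not look for one halfspace that is robust on the whole batch. Each test point is certified by its own halfspace, and these halfspaces are values of a single quadratic map. Searching for the map is a convex problem, and the map has too few parameters to overfit. The cost is a factor $d^3$ in the error, where the inefficient learner has $d$.

**Practical Implications.** The same results apply when features are reported as intervals whose widths vary from example to example. In particular, an adversary may delete any features of any training or test example, provided that the remaining features still determine its label. The learner needs no complete examples and no model of the deletions.

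## 2 Preliminaries

Let $\mathcal H$ be the class of affine halfspaces $x\mapsto\operatorname{sign}(\langle w,x\rangle+b)$ on $\mathbb R^d$, with $\operatorname{sign}(0)=+1$. For a perturbation set $\mathcal V$, write
$$\mathsf{OPT}_{\mathcal V}=\inf_{h\in\mathcal H}\Pr_{(x,y)\sim\mathcal D}[\exists z\in\mathcal V(x):h(z)\neq y],$$
and let $\mathcal U^{-1}(z)=\{x:z\in\mathcal U(x)\}$. Unmarked norms are Euclidean or Frobenius, and logarithms are base 2.

Fix nonempty, compact, origin-symmetric sets $K_1,\dots,K_p\subset\mathbb R^d$, called *shapes*, and let $\sigma_r(w)=\max_{v\in K_r}\langle w,v\rangle$. A *report* is a pair $\zeta=(z,\lambda)\in\mathbb R^d\times\mathbb R_{\geq0}^p$ with $\sum_r\lambda_r\geq1$. It describes the set
$$B(\zeta)=z+\lambda_1K_1+\dots+\lambda_pK_p .$$
The condition $\sum_r\lambda_r\ge1$ loses no generality, since $\{0\}$ may be one of the shapes. Axis-parallel boxes are obtained from the shapes $[-e_1,e_1],\dots,[-e_d,e_d],\{0\}$. A deleted feature with range $[-1,1]$ is reported with center $0$ and radius $1$.

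**Definition 1 (Admissible Reports).** Reports $\zeta_1,\dots,\zeta_n$ for the training examples and $\tilde\zeta_1,\dots,\tilde\zeta_n$ for the test examples are *admissible* if there is a pair $(w^*,b^*)$ such that each of the $2n$ examples $(x,y)$, with its report $\zeta$, satisfies
$$x\in B(\zeta)\qquad\text{and}\qquad \min_{x'\in B(\zeta)}y(\langle w^*,x'\rangle+b^*)>0. \tag{2}$$

**Remark 1.** This includes the setting of (1). Let $\mathcal U(x)=x+K$ for a shape $K$, and suppose $\mathsf{OPT}_{\mathcal U^{-1}(\mathcal U)}=0$. With probability one, some halfspace correctly labels all of $x+K+K$ for each of the $2n$ examples. These sets are compact, so a small increase of $b$ makes every inequality strict. For any $z\in\mathcal U(x)$ we have $x\in z+K\subseteq x+K+K$. Hence the reports describing the sets $z+K$ are admissible for every choice of perturbations.

**Lifting.** Put $\bar d=d+p+1$ and write vectors of $\mathbb R^{\bar d}$ as $\theta=(w,b,t)$, with $t\in\mathbb R^p$. Define
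$$\Theta=\{(w,b,t):t_r\geq\sigma_r(w)\text{ for all }r\},\qquad \ell^y(\zeta)=(yz,\,y,\,-\lambda).$$
The set $\Theta$ is a convex cone. For $\theta\in\Theta$, $x\in B(\zeta)$ and $y\in\{\pm1\}$, symmetry of the shapes gives
$$y(\langle w,x\rangle+b)\ \geq\ y(\langle w,z\rangle+b)-\sum_r\lambda_r\sigma_r(w)\ \geq\ \langle\theta,\ell^y(\zeta)\rangle. \tag{3}$$

We call the shapes *spectrahedral* if $\Theta=\{\theta:A(\theta)\succeq0\}$, where $A(\theta)=\sum_k\theta_kA_k$ for given symmetric matrices $A_k$, and $A(0,0,\mathbf 1)=I$. The main examples are the following.

- For the $\ell_2$ ball of radius $\gamma$, take $A(\theta)=\begin{pmatrix}t&\gamma w^\top\\ \gamma w&tI\end{pmatrix}$.
- For the $\ell_1$ ball of radius $\gamma$, take the diagonal matrix with entries $t\pm\gamma w_i$.
- For boxes, including $\ell_\infty$ balls, take the diagonal matrix with entries $t_i\pm w_i$ and $t_{d+1}$.

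In each case $\bar d\leq2d+2$.

**Computation.** In statements about running time, all inputs are rational. Shapes that are not spectrahedral are given by a polynomial-time oracle. On input $w$ and $\nu>0$, it returns a rational $v\in\operatorname{conv}K_r$ with $\langle w,v\rangle\geq\sigma_r(w)-\nu$.

**Definition 2 (Conditioning).** For an integer $\Lambda$, admissible reports are *$\Lambda$-conditioned* if there are $R\geq1\geq\tau>0$ with $\Lambda\geq8\bar dR^2/\tau$ such that:

- all shapes and reported sets lie in the ball of radius $R$ about the origin;
- every report has $\sum_r\lambda_r\leq R$;
- for some $(w^*,b^*)$ with $\|w^*\|=1$, every minimum in (2) is at least $\tau$.

Every admissible input is $\Lambda$-conditioned for some $\Lambda$. As in linear programming, our running times depend only on $\log\Lambda$.

## 3 Main Results

The variable of our program is a tuple $M=(M_1,\dots,M_{\bar d})$ of symmetric $\bar d\times\bar d$ matrices. It has $N=\bar d^2(\bar d+1)/2\leq\bar d^3$ free entries. For $a,q\in\mathbb R^{\bar d}$ define
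$$M[a]=\sum_ka_kM_k,\qquad Q_M(q)=(q^\top M_1q,\dots,q^\top M_{\bar d}\,q),$$
so that $\langle Q_M(q),a\rangle=q^\top M[a]q$. For each test report and each candidate label $y$, put
$$\theta_j^y=Q_M\big(\ell^{-y}(\tilde\zeta_j)\big).$$
This vector depends linearly on $M$. The learner finds $M$ satisfying the convex constraints

$$M[\ell^{y_i}(\zeta_i)]\succeq0\qquad\text{for all }i, \tag{4}$$

$$\theta_j^{+},\ \theta_j^{-}\in\Theta\qquad\text{for all }j, \tag{5}$$

$$\langle\theta_j^{+},\ell^{+}(\tilde\zeta_j)\rangle+\langle\theta_j^{-},\ell^{-}(\tilde\zeta_j)\rangle>0\qquad\text{for all }j. \tag{6}$$

It outputs $\hat y_j\in\arg\max_{y}\langle\theta_j^y,\ell^y(\tilde\zeta_j)\rangle$. We write $\mathrm{err}(M)$ for the fraction of indices $j$ with $\hat y_j\neq\tilde y_j$.

For spectrahedral shapes we replace (5) by
$$\sum_kA_k\otimes M_k\succeq0, \tag{5$'$}$$
which makes the whole program semidefinite. Evaluating this matrix on vectors $v\otimes q$ shows that $A(Q_M(q))\succeq0$. Thus (5′) implies $Q_M(q)\in\Theta$ for *every* $q$, and in particular it implies (5).

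To see where (6) comes from, let $\theta^*=(w^*,b^*,t^*)$ be a lift of the target and take $M_k=\theta^*_k\,\theta^*\theta^{*\top}$. For a test report $(z,\lambda)$, put $s=\langle w^*,z\rangle+b^*$ and $\rho=\langle\lambda,t^*\rangle>0$. Then $\theta_j^\pm=(s\pm\rho)^2\theta^*$, and the left side of (6) is
$$(s+\rho)^2(s-\rho)+(s-\rho)^2(-s-\rho)=2\rho\,(s^2-\rho^2).$$
This is positive exactly when $|s|>\rho$. So the disjunction "robustly positive or robustly negative" has become one linear inequality in $M$. The theorems show that this inequality forces correct labels even when $M$ does not come from a halfspace, or from a distribution over halfspaces.

**Theorem 1 (Spectrahedral Shapes).** *Fix spectrahedral shapes, $n\in\mathbb N$, $\delta\in(0,1)$ and a distribution $\mathcal D$. With probability at least $1-\delta$ over the two samples, for all admissible reports and all $M$ satisfying (4), (5′) and (6),*
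$$\mathrm{err}(M)\leq\frac{\bar d^3\log(22\bar dn)+\log(1/\delta)}{n}.$$
*Such an $M$ exists for every admissible input. If the input is $\Lambda$-conditioned, one can be found deterministically in time polynomial in the input length and $\log\Lambda$, without knowledge of $\Lambda$.*

By Remark 1, this bounds (1) for $\ell_1$, $\ell_2$ and $\ell_\infty$ perturbations under the sole assumption $\mathsf{OPT}_{\mathcal U^{-1}(\mathcal U)}=0$.

**Theorem 2 (Arbitrary Shapes).** *Fix shapes given by oracles. There is a deterministic algorithm that takes $\Lambda$ and a $\Lambda$-conditioned input, and finds $M$ satisfying (4), (5) and (6) in time polynomial in the input length and $\log\Lambda$. For all $n,\delta,\mathcal D$ and $\Lambda$, with probability at least $1-\delta$, its output on every choice of $\Lambda$-conditioned reports satisfies*
$$\mathrm{err}(M)\leq\frac{16\bar d^3\log\Lambda+\log(1/\delta)}{n}.$$

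**Theorem 3 (Labeling on Arrival).** *In the setting of Theorem 2, suppose that each test report must be labeled before the next is revealed, and that no test label is ever disclosed. There is a deterministic polynomial-time learner that, with probability at least $1-\delta$, makes at most*
$$O\Big(\bar d^6\log\Lambda\cdot\big(\bar d^3\log\Lambda+\log(1/\delta)\big)\Big)$$
*mistakes on every choice of $\Lambda$-conditioned reports.*

## 4 Transductive vs. Inductive

An inductive learner builds a predictor from the perturbed training set alone. Let $\mathrm B_\rho$ denote perturbation by closed norm balls of radius $\rho$, and let $\mathcal U=\mathrm B_\gamma$.

If $\mathsf{OPT}_{\mathrm B_{3\gamma}}=0$, known tools suffice. Some halfspace is $2\gamma$-robust on the perturbed training points, and convex programming finds one (Montasser et al., 2020). It is then $\gamma$-robust on the hidden clean points. Uniform convergence of the robust loss (Cullina et al., 2018) shows that it generalizes.

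The constant 3 cannot be lowered, even with improper predictors and unlimited computation.

**Theorem 4 (Inductive Lower Bound).** *Consider $\ell_\infty$ balls with $\gamma=1$, and let $\eta\in(0,1]$. For every $d$, every $n$ and every possibly randomized inductive learner, there are a distribution $\mathcal D$ with $\mathsf{OPT}_{\mathrm B_{3-\eta}}=0$ and a rule for perturbing training examples such that the learned predictor $\hat h$ satisfies*
$$\mathbb E\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathrm B_1(x):\hat h(z)\neq y\big]\ \geq\ \frac12-(n+2)e^{-\eta^2d/96}.$$

The constant 2 in our guarantee cannot be lowered either. Take $\ell_\infty$ balls with $\gamma=1$ in the plane, and a uniform label $y$. The two distributions $x=y(2,0)$ and $x=y(0,2)$ are robustly realizable at every radius below 2. The adversary moves training points to $y(1,1)$ in both cases. It moves test points to $y(1,-1)$ in the first case and to $-y(1,-1)$ in the second. The learner's input then has the same law in the two cases, while the correct test labels are opposite. Its expected error is therefore at least $1/2$ in one of them.

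For $\ell_\infty$ perturbations and any fixed constant $c>0$, this gives the following picture under the assumption $\mathsf{OPT}_{\mathrm B_{c\gamma}}=0$.

| Margin ratio | Transductive | Inductive |
|---|---|---|
| $c<2$ | impossible | impossible |
| $2\leq c<3$ | polynomial time | at least $2^{\Omega(d)}$ examples |
| $c\geq3$ | polynomial time | polynomial time |

## 5 Proofs

We begin with three lemmas. The first confines the learner's mistakes to a set that does not depend on the reports. For any $M$, define
$$E_M=\big\{(x,y):\ \exists q\text{ such that }Q_M(q)=(w,b,t)\in\Theta\text{ and }y(\langle w,x\rangle+b)<0\big\}.$$

**Lemma 5 (Soundness).** *Suppose that every instance lies in its reported set. If $M$ satisfies (4), then $E_M$ contains no training example. If $M$ satisfies (5) and (6) at an index $j$ with $\hat y_j\neq\tilde y_j$, then $(\tilde x_j,\tilde y_j)\in E_M$.*

**Proof.** Let $Q_M(q)=(w,b,t)\in\Theta$. By (3) and (4),
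$$y_i(\langle w,x_i\rangle+b)\geq\langle Q_M(q),\ell^{y_i}(\zeta_i)\rangle=q^\top M[\ell^{y_i}(\zeta_i)]\,q\geq0.$$
This proves the first claim.

For the second, write $\theta_j^{\hat y_j}=(w,b,t)$. This vector is a value of $Q_M$, and it lies in $\Theta$ by (5). The larger of the two terms in (6) is positive, so (3) gives
$$\hat y_j(\langle w,\tilde x_j\rangle+b)\geq\langle\theta_j^{\hat y_j},\ell^{\hat y_j}(\tilde\zeta_j)\rangle>0.$$
Since $\tilde y_j=-\hat y_j$, this vector witnesses $(\tilde x_j,\tilde y_j)\in E_M$. ∎

The second lemma is the classical double-sample argument.

**Lemma 6 (Symmetrization).** *Let $\mathcal E$ be a fixed family of sets of labeled examples that has at most $\Gamma$ traces on any $2n$ examples. With probability at least $1-\delta$, every $E\in\mathcal E$ that contains no training example contains at most $\log(\Gamma/\delta)$ test examples.*

**Proof.** Independently for each $i$, swap the $i$th training and test examples with probability $1/2$. This preserves the joint law of the samples. Condition on the examples before the swaps, and fix a trace. The trace can violate the claim only if more than $\log(\Gamma/\delta)$ pairs have exactly one member in it, and all these members land in the test set. This has probability at most $\delta/\Gamma$. A union bound over the traces finishes the proof. ∎

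The third lemma shows that the feasible region contains a ball.

**Lemma 7 (Feasibility).** *For every $\Lambda$-conditioned input there is $M^\circ$ with $\|M^\circ\|\leq2\Lambda^3$ that has the following property. Every $M$ with $\|M-M^\circ\|\leq\Lambda^{-10}$ satisfies (4) and (6), and each of its vectors $\theta_j^y=(w,b,t)$ satisfies*
$$t_r-\sigma_r(w)\geq\Lambda^{-8}\qquad\text{for all }r. \tag{7}$$
*If the shapes are spectrahedral, every such $M$ also satisfies (5′).*

**Proof.** Take $R,\tau,w^*,b^*$ from Definition 2, and note that $\Lambda\geq24$. We may assume $|b^*|\leq R+1$. Otherwise all labels are equal, and replacing $b^*$ by $\pm(R+1)$ keeps every minimum in (2) at least $1$.

*The lifted target.* Set $t_r^*=\sigma_r(w^*)+\tau/(2R)$ and $\theta^*=(w^*,b^*,t^*)$. Since $0\leq\sigma_r(w^*)\leq R$, we have $\|\theta^*\|\leq2R\sqrt{\bar d}\leq\Lambda$. Each set $B(\zeta)$ is symmetric about $z$, so $\|z\|\le R$. Hence $1\leq\|\ell^+(\zeta)\|=\|\ell^-(\zeta)\|\leq\Lambda$.

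For a report $\zeta$ with true label $y$, put $\alpha=\langle\theta^*,\ell^y(\zeta)\rangle$ and $\beta=\langle\theta^*,\ell^{-y}(\zeta)\rangle$. Then
$$\alpha\geq\tau-\frac{\tau}{2R}\sum_r\lambda_r\geq\frac\tau2\geq\frac1\Lambda,\qquad \alpha+\beta=-2\langle\lambda,t^*\rangle\leq-\frac\tau R\leq-\frac2\Lambda .$$
It follows that $\beta\leq-3/\Lambda$ and
$$\alpha\beta(\alpha+\beta)\geq6\Lambda^{-3}. \tag{8}$$
Each $\sigma_r$ is $R$-Lipschitz. So every $\theta=(w,b,t)$ within distance $\Lambda^{-3}$ of $\theta^*$ satisfies
$$t_r-\sigma_r(w)\geq\frac\tau{2R}-\frac{1+R}{\Lambda^3}\geq\frac1\Lambda,\qquad \langle\theta,\ell^y(\zeta)\rangle\geq\frac1\Lambda-\frac1{\Lambda^2}>0. \tag{9}$$

*The center.* Define
$$M_k^\circ=\theta_k^*\big(\theta^*\theta^{*\top}+\Lambda^{-7}I\big),\qquad \omega(q)=\langle\theta^*,q\rangle^2+\Lambda^{-7}\|q\|^2.$$
Then $\|M^\circ\|\leq2\Lambda^3$ and $Q_{M^\circ}(q)=\omega(q)\theta^*$. If $\|M-M^\circ\|\leq\Lambda^{-10}$, then
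$$\|Q_M(q)-\omega(q)\theta^*\|\leq\Lambda^{-10}\|q\|^2\leq\Lambda^{-3}\omega(q). \tag{10}$$
Thus (9) applies to $Q_M(q)/\omega(q)$ for every $q\neq0$. Its second inequality gives (4). Its first inequality gives (7), because $\omega(q)\geq\Lambda^{-7}$ when $\|q\|\geq1$.

*Constraint (6).* Fix a test report and write $\ell^\pm$ for its two vectors. At $M^\circ$, the left side of (6) equals
$$\omega(\ell^{-y})\alpha+\omega(\ell^y)\beta=\alpha\beta(\alpha+\beta)+\Lambda^{-7}\|\ell^y\|^2(\alpha+\beta).$$
By (8) and the bound $|\alpha+\beta|\leq2\Lambda^2$, this is at least $4\Lambda^{-3}$. By (10), passing from $M^\circ$ to $M$ changes it by at most $2\Lambda^{-7}$. It therefore remains positive.

*Constraint (5′).* For every standard basis vector $e_k$ of $\mathbb R^{\bar d}$, both vectors $R(0,0,\mathbf 1)\pm e_k$ lie in $\Theta$. Hence $\|A_k\|_{\rm op}\leq R$. Also $\theta^*-\Lambda^{-1}(0,0,\mathbf 1)\in\Theta$ by (9), so $A(\theta^*)\succeq\Lambda^{-1}I$. Consequently
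$$\sum_kA_k\otimes M_k^\circ=A(\theta^*)\otimes\big(\theta^*\theta^{*\top}+\Lambda^{-7}I\big)\succeq\Lambda^{-8}I.$$
Passing to $M$ changes this matrix by at most $R\sqrt{\bar d}\,\Lambda^{-10}\leq\Lambda^{-9}$ in operator norm. ∎

### 5.1 Arbitrary Shapes

We use the ellipsoid method in the following form (Grötschel et al., 1988, Theorem 3.2.1). Let $\mathcal C\subset\mathbb R^N$ be an unknown ball of radius $r_0$, contained in the ball of radius $R_0$ about the origin. Suppose a procedure answers each rational query $M$ either by accepting, or by returning a *cut*: a nonzero rational linear functional $f$ with $f(X)\geq f(M)$ for all $X\in\mathcal C$. Then the method reaches an accepted query within $O(N^2\log(2NR_0/r_0))$ queries, and it runs in oracle-polynomial time.

**Proof of Theorem 2.** Let $\mathcal C$ be the ball of radius $\Lambda^{-10}/2$ about $M^\circ$, and take $R_0=3\Lambda^3$. Let $\mathcal G$ be the set of tuples whose entries are multiples of $\Lambda^{-12}$ in $[-4\Lambda^3,4\Lambda^3]$. Then $|\mathcal G|\leq\Lambda^{16N}$.

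*Answering a query.* If $\|M\|>3\Lambda^3$, return the cut $f(X)=-\langle M,X\rangle$. Otherwise round $M$ entrywise to $M'\in\mathcal G$, so that
$$\|M-M'\|\leq\bar d^{3/2}\Lambda^{-12}/2\leq\Lambda^{-10}/2.$$
Apply the following tests to $M'$.

1. Test (4) by exact Gaussian elimination. A failure gives a rational $q$ for which the inequality $q^\top M'[\ell^{y_i}(\zeta_i)]q\geq0$ is violated.
2. For each $\theta_j^y=(w,b,t)$ and each $r$, call the oracle for $K_r$ on $w$ with $\nu=\Lambda^{-8}$ to obtain $v$. Test whether $t_r-\langle w,v\rangle\geq\Lambda^{-8}$. Success implies $t_r\geq\sigma_r(w)$.
3. Test (6) directly.

If all tests succeed, accept and output $M'$. It satisfies (4), (5) and (6).

If a test fails, hold its $q$ or $v$ fixed. The failed inequality is then linear in the tuple. By Lemma 7 and the bound $\langle w,v\rangle\leq\sigma_r(w)$, it holds throughout the ball of radius $\Lambda^{-10}$ about $M^\circ$. So we have a nonzero functional $f$ with $f(X)\geq f(M')$ on that ball. For every $X\in\mathcal C$ it follows that
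$$f(X)\geq f(M')+\|f\|\Lambda^{-10}/2\geq f(M).$$
Thus $f$ is a cut. The algorithm therefore accepts within $T=O(\bar d^6\log\Lambda)$ queries, and runs in polynomial time.

*Counting mistakes.* The family $\{E_M:M\in\mathcal G\}$ depends only on the shapes and $\Lambda$. By Lemmas 5 and 6, the following holds with probability at least $1-\delta$, simultaneously for all admissible reports. For every $M\in\mathcal G$ satisfying (4), the set $E_M$ contains at most
$$16\bar d^3\log\Lambda+\log(1/\delta) \tag{11}$$
test examples. By Lemma 5, this bounds the number of mistakes of the output. ∎

**Proof of Theorem 3.** Run the same ellipsoid method, answering queries as follows. If the rounded query $M'$ passes test 1, process the unlabeled test reports in order. As long as the current report passes tests 2 and 3, label it using $M'$ and request the next one. At the first failure, leave the current report pending and return the cut. Accept when all reports have been labeled.

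Every cut is valid for the same ball $\mathcal C$, so there are at most $T$ queries in total. Hence at most $T$ tuples are ever used for labeling. Each belongs to $\mathcal G$ and satisfies (4). On the event from the proof of Theorem 2, each is responsible for at most (11) mistakes. ∎

### 5.2 Spectrahedral Shapes

**Proof of Theorem 1.** Existence follows from Lemma 7. To find a solution, run the algorithm of Theorem 2 with test 2 replaced by an exact test of (5′). A failure again yields a linear inequality that holds on the ball of Lemma 7. If $\Lambda$ is unknown, start from $8\bar d$ and square the guess whenever the allotted $T$ queries produce no solution.

It remains to bound the error of *every* solution. Under (5′), all values of $Q_M$ lie in $\Theta$. Moreover, if $Q_M(q)=(w,b,t)$, then $y(\langle w,x\rangle+b)=q^\top M[(yx,y,0)]q$. Therefore
$$E_M=\{(x,y):M[(yx,y,0)]\not\succeq0\}.$$

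A symmetric $\bar d\times\bar d$ matrix is positive semidefinite exactly when the $\bar d$ elementary symmetric functions of its eigenvalues are nonnegative. These functions are polynomials of degree at most $\bar d$ in its entries. So the trace of $E_M$ on $2n$ fixed examples is determined by the signs of $2n\bar d$ polynomials of degree at most $\bar d$ in the $N$ entries of $M$.

A list of $m\geq N$ polynomials of degree at most $\bar d$ in $N$ variables realizes at most $(8e\bar dm/N)^N$ sign vectors in $\{-,0,+\}^m$ (Warren, 1968; Goldberg and Jerrum, 1995). Apply this with $m=\max\{2n\bar d,N\}$, repeating polynomials if necessary. Since $N\geq2\bar d$, we have $m/N\leq n$. There are thus at most $(22\bar dn)^N$ traces. Lemmas 5 and 6 give the stated bound. ∎

### 5.3 Inductive Lower Bound

**Proof of Theorem 4.** Let $\pi=\eta/4$. By a *random set* we mean a subset of $[d]$ that contains each element independently with probability $\pi$. Call $S$ *large* if $|S|\geq\pi d/2$, and call $T$ *good for $S$* if $|S\cap T|<2\pi|S|$.

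By Chernoff's bounds, a random set fails to be large with probability at most $e^{-\pi d/8}$. For large $S$, a random set fails to be good with probability at most $e^{-\pi|S|/3}$. Both quantities are at most $\kappa=e^{-\eta^2d/96}$.

*The distributions.* For large $S$, define $\mathcal D_S$ by drawing a uniform label $y$ and, independently, a random set $T$ conditioned to be good for $S$. The instance is
$$x=y(\mathbf 1+2\cdot\mathbf 1_S-2\cdot\mathbf 1_T).$$
Then
$$y\langle\mathbf 1_S,x\rangle=3|S|-2|S\cap T|>(3-\eta)\|\mathbf 1_S\|_1,$$
so $\mathsf{OPT}_{\mathrm B_{3-\eta}}=0$.

*The perturbations.* The adversary moves training and test instances, respectively, to
$$z=2y(\mathbf 1-\mathbf 1_T)\qquad\text{and}\qquad\tilde z=2y(\mathbf 1_S-\mathbf 1_T).$$
The displacements are $y(\mathbf 1-2\cdot\mathbf 1_S)$ and $-y\mathbf 1$. Both have $\ell_\infty$ norm 1.

*Indistinguishability.* Consider the experiment with $n$ training examples and one test example in which $S$ and all $n+1$ sets $T$ are independent random sets, with no conditioning. The perturbed training sample is independent of $S$ and of the test example. Exchanging $S$ with the test example's set $T$ shows that $\mathbf 1_S-\mathbf 1_T$ has a symmetric law. Hence the test label is independent of the pair formed by $\tilde z$ and the perturbed training sample. The learner therefore errs on $\tilde z$ with probability exactly $1/2$.

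Let $G$ be the event that $S$ is large and all $n+1$ sets are good for it. Then $\Pr[G^c]\leq(n+2)\kappa$, so the error probability given $G$ is at least $1/2-(n+2)\kappa$. Conditioned on $G$ and $S$, the examples are i.i.d. from $\mathcal D_S$. Some large $S$ therefore attains the bound. ∎

## 6 Discussion

**Related Work.** The model and the margin $2\gamma$ are due to Montasser, Hanneke, and Srebro (2022). So is the observation that robustness at a perturbed point transfers its label to the hidden i.i.d. point, where symmetrization applies. Our contribution is a convex relaxation under which this argument survives. Montasser et al. (2020) learn robust halfspaces efficiently from clean training data. Palumbo et al. (2024) combine transduction with rejection, and implement their learner heuristically. Goldwasser et al. (2020) handle arbitrary test points, using clean training data, abstention and an ERM oracle. Goel et al. (2024) give efficient abstaining learners under distributional assumptions. Blum et al. (2021) prove an exponential lower bound for margin halfspaces in a different model, in which the adversary inserts correctly labeled training points.

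Semidefinite relaxations of transductive and unsupervised large-margin problems go back to De Bie and Cristianini (2003) and Xu et al. (2004), who evaluate them empirically. Karnin et al. (2012) give an approximation algorithm that gives up part of the margin and a fraction of the points. El Ghaoui et al. (2003) study convex training on labeled interval data. We know of no earlier polynomial-time, distribution-free guarantee for (1) at margin $2\gamma$.

Several of our tools are standard. If $M$ is read as a tensor of third moments, then (4) and (5′) are localizing-matrix constraints in the sense of Lasserre (2001) and Henrion and Lasserre (2006). The vector $Q_M(q)$ is then an unnormalized mean after reweighting by a square, an operation familiar from sum-of-squares rounding (Barak et al., 2017). The use of cutting planes to bound the number of updates, as in Theorem 3, follows Maass and Turán (1994).

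**Open Problems.** Our error bound exceeds that of the inefficient learner by a factor of about $d^2$. Can error $\tilde O(d/n)$ be achieved in polynomial time, or is there a computational–statistical gap?

Our lifting requires the reported sets to be combinations of polynomially many fixed shapes. Can arbitrary convex sets be handled, or even line segments in arbitrary directions?

Finally, we treat only the realizable case. Agnostic learning of halfspaces is believed to be hard even without perturbations (Daniely, 2016). Which weaker noise models can be tolerated efficiently when both samples are perturbed?
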